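\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{setspace}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lip}{\mathrm{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for\\ Space-Filling Design for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\onehalfspacing

\begin{abstract}
\noindent
Design points that are evenly spread over the parameters of a nonlinear model may cover its outputs very unevenly. Rhee, Zhou, and Qiu addressed this problem with an algorithm that alternates perturbation and resampling, and they bounded its error in Kantorovich-Rubinstein distance. Their proof estimates a kernel density and its gradient and then solves a recursion over the iterations. In this paper, we derive their theorem from a single acceptance-rejection coupling, which uses only the fact that the resampling weights are bounded. The resulting bound is stronger: it holds from the first iteration on, for every bandwidth, and for every bounded target density.
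\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic simulation code turns a vector of parameters into a vector of outputs, and an experimenter often wants to learn which outputs are possible. Write the code as a mapping $f$ from a box $\pa\subset\R^m$ to $\R^n$, and let $\M=f(\pa)$. When $f$ is strongly nonlinear, uniform points in $\pa$ can miss most of $\M$. For instance, the model with outputs $e^{-\theta t_i}+e^{-\psi t_i}$ at times $t_1,t_2,t_3=1,2,4$ sends nearly all of $[0,100]^2$ very close to the origin.

\citet{rhee2017} proposed to correct this iteratively. The current $N$ points are smoothed by a kernel, the result is mixed with the uniform distribution, and new points drawn from the mixture are reweighted and resampled. Their main theorem bounds the expected Kantorovich-Rubinstein distance between the resampled points and the target. Its proof treats reweighting as a Lipschitz map between measures. This calls for the Lipschitz constant of the weight function, and hence for uniform estimates of a kernel density and its gradient, including at the boundary of $\pa$. Those estimates involve the error of the previous iteration, so they lead to a recursion, which contracts only if the bandwidth is large enough.

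In this paper, we show that all of these steps can be omitted. The uniform component of the mixture keeps the weights below a deterministic constant $M$. Imagine keeping each new point with probability equal to its weight divided by $M$, and otherwise replacing it with an exact draw from the target. This produces an iid sample from the target. The conditional mean of its error, multiplied by $M$, is exactly the unnormalized error of the weighted sample. The weighted sample therefore inherits the iid rate of convergence, whatever happened in earlier iterations. The iid rate is also an ingredient of the original proof. We include its short classical derivation, so that the argument is self-contained.

Section~\ref{sec:algorithm} fixes the setting, reviews related work, and recalls the algorithm. Section~\ref{sec:analysis} states the theorem, and Section~\ref{sec:proofs} proves it. Section~\ref{sec:examples} applies it to two models, and Appendix~\ref{sec:appendix} derives the iid rate.

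\section{Mathematical Formulation and Algorithm Description}\label{sec:algorithm}

We describe the target and the error criterion in Section~\ref{subsec:formulation}, and the iteration in Section~\ref{subsec:algorithm}.

\subsection{Mathematical Formulation}\label{subsec:formulation}

Let $\pa=\prod_{i=1}^m[x^i_{\min},x^i_{\max}]$ have Euclidean diameter $D$ and volume $V>0$. The aim is to approximate a distribution $\eta$ on $\M$ with density $\mu$ with respect to $m$-dimensional Hausdorff measure. If $f$ is Lipschitz and one-to-one, the area formula shows that $\eta$ is the image under $f$ of the distribution $\xi$ on $\pa$ with Lebesgue density
\[
\rho\triangleq(\mu\circ f)\cdot J_mf,\qquad J_mf\triangleq\sqrt{\det(Df^TDf)};
\]
see \citet{diaconis2013}. The convergence theorem concerns the approximation of $\xi$, so from now on $\rho$ may be any probability density on $\pa$.

The algorithm is a form of non-parametric importance sampling \citep{zhang1996} with a defensive mixture, the device used by \citet{hesterberg1995} to bound the weights. \citet{aeckerle2026} give error bounds for such proposals for one integrand at a time. Closest to our subject, apart from \citet{rhee2017}, is the work of \citet{costegoldman2026}. They obtain precise asymptotics for the Wasserstein error of importance sampling when $m\ge3$ and the target and proposal are fixed differentiable densities bounded above and below. Here the proposal is random and changes with $N$, and a bound is needed for every $N$ and $m$. \citet{coste2026} treats Girsanov weights on path space through second moments on the cells of a partition, which likewise requires no smoothness of the weights.

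The idea behind our coupling is classical. Averaging out the uniform variables of an acceptance-rejection scheme yields a weighted estimator \citep{casella1996}, and importance sampling can be viewed as rejection sampling averaged in this way \citep{chen2005}. The resulting inequality is a relative of the contraction principle for bounded multipliers \citep[Chapter~4]{ledoux1991}. Our treatment of the normalizing constant is standard; see \citet{agapiou2017}. What we add is the use of this coupling for all Lipschitz test functions at once, and the observation that it replaces the whole stability analysis of the algorithm.

Finally, we recall the error criterion. Write $\nu g\triangleq\int g\,d\nu$. For probability measures $\nu,\nu'$ on $\pa$, we use the Kantorovich-Rubinstein distance in its dual form \citep[Chapter~6]{villani2009},
\begin{equation}\label{eq:dual}
\W_1(\nu,\nu')=\sup\{\nu g-\nu'g:\ \|g\|_\lip\le1\},
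\end{equation}
where $\|g\|_\lip$ is the Euclidean Lipschitz constant. This distance satisfies the triangle inequality and never exceeds $D$. The supremum can be restricted to a fixed countable family of functions, so no measurability issues arise below.

\subsection{Algorithm Description}\label{subsec:algorithm}

We follow the description of Algorithm~2 in Section~3 of \citet{rhee2017}. Fix $q\in(0,1)$ and a bandwidth $h>0$. Let $\zeta_h(x)=h^{-m}\zeta(x/h)$ be a scaled smoothing kernel, and let $\tilde\zeta_h(\cdot\,;y)$ be this kernel centered at $y$ and reflected at the faces of $\pa$. We use only one property of $\tilde\zeta_h(\cdot\,;y)$, which the algorithm itself presupposes: it is a probability density on $\pa$.

The initial points $X^{[0]}_1,\dots,X^{[0]}_N\in\pa$ may have any joint distribution. Let $\hat\xi^{[j]}\triangleq\frac1N\sum_{i=1}^N\delta_{X_i^{[j]}}$. Iteration $j+1$ consists of four steps.
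\begin{itemize}
\item[1)] Form the density
\begin{equation}\label{eq:proposal}
p_j(x)\triangleq\frac qV+\frac{1-q}{N}\sum_{i=1}^N\tilde\zeta_h\big(x;X_i^{[j]}\big).
\end{equation}
\item[2)] Given the past, draw $X_1^{[j+1/2]},\dots,X_N^{[j+1/2]}$ iid from $p_j$.
\item[3)] Let $\xi^{[j+1]}$ be the probability measure that gives these points masses proportional to $(\rho/p_j)(X_i^{[j+1/2]})$.
\item[4)] Given the past, draw $X_1^{[j+1]},\dots,X_N^{[j+1]}$ iid from $\xi^{[j+1]}$.
\end{itemize}
If all the weights in Step~3 vanish, we assign equal masses. Any other convention would serve as well.

\section{Consistency and Convergence Analysis}\label{sec:analysis}

Our only assumption is the following.
\begin{itemize}
\item[A.] The target density is bounded: $\|\rho\|_\infty\triangleq\sup_{x\in\pa}\rho(x)<\infty$.
\end{itemize}
It is also required in \citet{rhee2017}, where the constant depends on $\|\rho\|_\infty$, $\|\rho\|_\lip$, $\|\nabla\rho\|_\lip$, $q$, and $m$. Define
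\[
\alpha(N)\triangleq
\begin{cases}
N^{-1/2}&\text{if }m=1,\\
N^{-1/2}\log(N+1)&\text{if }m=2,\\
N^{-1/m}&\text{if }m\ge3.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~A holds, and let $c\ge10\|\rho\|_\infty/q$.
\begin{itemize}
\item[(i)] For every $N\ge1$ and $j\ge1$, every bandwidth, and every initial configuration,
\begin{equation}\label{eq:uniform}
\E\,\W_1(\hat\xi^{[j]},\xi)\le c\,DV\alpha(N).
\end{equation}
In particular, $\W_1(\hat\xi^{[j]},\xi)\to0$ in $L_1$ as $N\to\infty$, uniformly in $j\ge1$.
\item[(ii)] Set
\begin{align*}
a&\triangleq c\,\alpha(N)\big((D^2V^2+DV)h+2D+D^2V\big),\\
b&\triangleq c\,\alpha(N)\big(D^2V^2(\|\zeta_h\|_\lip+\|\nabla\zeta_h\|_\lip)+DV\|\zeta_h\|_\lip\big).
\end{align*}
If $b<1$, then for every $j\ge0$,
\begin{equation}\label{eq:original}
\E\,\W_1(\hat\xi^{[j]},\xi)\le\frac{a}{1-b}+b^j\,\E\,\W_1(\hat\xi^{[0]},\xi).
\end{equation}
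\end{itemize}
\end{theorem}

Part (ii), together with the consistency in part (i), is Theorem~1 of \citet{rhee2017}, now with an explicit constant and without their smoothness and boundary assumptions. If $\W_1$ is defined with the $\ell^1$ cost, as in their Section~2.1, it grows by a factor of at most $\sqrt m$, and the theorem holds for $c\ge10\sqrt m\,\|\rho\|_\infty/q$. Three remarks precede the proof.

First, the bound carries over to the output space. If $f$ is Lipschitz, applying \eqref{eq:dual} to $g\circ f$ shows that the empirical distribution of the outputs $f(X_i^{[j]})$ is within $\|f\|_\lip\,\W_1(\hat\xi^{[j]},\xi)$ of $\eta$.

Second, the condition $b<1$ prevents $h$ from decreasing faster than about $N^{-1/(m(m+2))}$. Rhee, Zhou, and Qiu expected stability to persist for smaller bandwidths, and part (i) confirms this with no lower limit on $h$. The bandwidth may still matter in practice, since \eqref{eq:uniform} is informative only when $cV\alpha(N)<1$.

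Third, \eqref{eq:uniform} does not measure how much is gained by adapting the proposal. Neither does \eqref{eq:original}, whose first term is already at least $cDV\alpha(N)$. Like the original theorem, ours concerns the algorithm that evaluates $J_mf$; we make no claim about its nearest-neighbor variant.

\section{Proofs}\label{sec:proofs}

For a probability measure $\nu$ on $\pa$, let $e_N(\nu)\triangleq\E\,\W_1(\hat\nu,\nu)$, where $\hat\nu$ is the empirical distribution of $N$ iid draws from $\nu$. The key step compares a weighted sample with an exact one.

\begin{proposition}\label{prop:key}
Let $p$ be a positive probability density on $\pa$, and suppose that $G\triangleq\rho/p\le M$ for a constant $M$. Let $X_1,\dots,X_N$ be iid with density $p$, and let $\bar\xi$ be the probability measure that gives them masses proportional to $G(X_i)$, with the convention of Section~\ref{subsec:algorithm}. Then
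\[
\E\,\W_1(\bar\xi,\xi)\le M\,e_N(\xi)+D\sqrt{M/N}.
\]
\end{proposition}

The only other ingredient is the classical rate for unweighted iid samples. Up to the constant, it is the fact that \citet{rhee2017} quote from \citet{fournier2015}. A proof is given in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:iid}
For every probability measure $\nu$ on $\pa$ and every $N\ge1$, we have $e_N(\nu)\le4D\alpha(N)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $U_i$ uniform on $[0,1]$ and $Z_i\sim\xi$, all independent of each other and of $X=(X_1,\dots,X_N)$. Set $Y_i=X_i$ if $U_i\le G(X_i)/M$, and $Y_i=Z_i$ otherwise. For every bounded measurable $g$,
\begin{equation}\label{eq:coupling}
\E\big[g(Y_i)\mid X\big]-\xi g=\frac{G(X_i)}{M}\big(g(X_i)-\xi g\big).
\end{equation}
The right side has mean zero because $Gp=\rho$, so $Y_i\sim\xi$. The $Y_i$ are independent, being functions of the independent triples $(X_i,U_i,Z_i)$. Let $\hat\xi_Y$ be their empirical distribution, and put $S\triangleq\frac1N\sum_iG(X_i)$ and $W\triangleq\W_1(\bar\xi,\xi)$. Averaging \eqref{eq:coupling} over $i$ gives, whenever $\|g\|_\lip\le1$,
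\[
S\,(\bar\xi g-\xi g)=M\,\E\big[\hat\xi_Yg-\xi g\mid X\big]\le M\,\E\big[\W_1(\hat\xi_Y,\xi)\mid X\big].
\]
(If $S=0$, both sides of the equality vanish.) Taking the supremum over $g$ and then expectations, we obtain $\E[SW]\le M\,e_N(\xi)$.

Since $0\le W\le D$, we have $W\le SW+D|1-S|$. Finally, $\E S=1$ and $\operatorname{Var}S\le\frac1N\int G^2p\le M/N$, so $\E|1-S|\le\sqrt{M/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M\triangleq V\|\rho\|_\infty/q$, and note that $M\ge1$ because $\rho$ integrates to one. Fix $j\ge0$. By \eqref{eq:proposal}, $p_j\ge q/V$, and so $\rho/p_j\le M$ wherever the points $X_i^{[j]}$ lie. Conditionally on these points, Proposition~\ref{prop:key} and Lemma~\ref{lem:iid} apply. Using $\sqrt M\le M$ and $N^{-1/2}\le2\alpha(N)$, we get
\[
\E\,\W_1(\xi^{[j+1]},\xi)\le4MD\alpha(N)+D\sqrt{M/N}\le6MD\alpha(N).
\]
Conditionally on $\xi^{[j+1]}$, Lemma~\ref{lem:iid} also applies to Step~4, giving
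\[
\E\,\W_1(\hat\xi^{[j+1]},\xi^{[j+1]})\le4D\alpha(N)\le4MD\alpha(N).
\]
The triangle inequality and $10M\le cV$ now prove (i).

For (ii), the case $j=0$ is trivial. If $D\le1$, then $V\le D^m\le1$ and $DV\le D$. If $D>1$, then $DV\le D^2V$. In both cases $cDV\alpha(N)\le a\le a/(1-b)$, so \eqref{eq:original} follows from (i) for all $j\ge1$.
\end{proof}

\section{Examples}\label{sec:examples}

We revisit two models from \citet{rhee2017}. In the first, the bound is fully explicit. The second was studied there numerically but is not covered by the original theorem.

\begin{example}[Torus]
For $0<r<R$, let $f(\theta,\psi)=\big((R+r\cos\theta)\cos\psi,\,(R+r\cos\theta)\sin\psi,\,r\sin\theta\big)$ on $[0,2\pi]^2$. The uniform distribution on the torus corresponds to $\rho=(R+r\cos\theta)/(4\pi^2R)$. Here $V\|\rho\|_\infty=1+r/R<2$ and $D=2\sqrt2\,\pi$, so for every bandwidth and every $j\ge1$,
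\[
\E\,\W_1(\hat\xi^{[j]},\xi)\le\frac{40\sqrt2\,\pi}{q}\cdot\frac{\log(N+1)}{\sqrt N}.
\]
\end{example}

\begin{example}[Exponential Model]
Let $f(\theta,\psi)=(e^{-\theta t_i}+e^{-\psi t_i})_{i=1,2,3}$ on $[0,100]^2$ with $0<t_1<t_2<t_3$, and take $\rho\propto J_2f$. By the Cauchy-Binet formula,
\[
(J_2f)^2=\sum_{i<l}t_i^2t_l^2\big(e^{-\theta t_i-\psi t_l}-e^{-\theta t_l-\psi t_i}\big)^2.
\]
Each difference is $\theta-\psi$ times a positive continuous function, so $\rho$ is $|\theta-\psi|$ times a positive continuous function. Thus $\rho$ is not differentiable on the diagonal, and a constant depending on $\|\nabla\rho\|_\lip$ is unavailable. But $\rho$ is bounded, so Theorem~\ref{thm:main} gives the rate $N^{-1/2}\log(N+1)$.
\end{example}

\appendix

\section{Appendix}\label{sec:appendix}

We prove Lemma~\ref{lem:iid} by the usual multiscale argument, which goes back to \citet{dudley1969}; see also \citet{fournier2015} and \citet{weed2019}.

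\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Halving all sides of $\pa$ repeatedly gives nested partitions $\Q_0,\Q_1,\dots$, where $\Q_k$ consists of $2^{km}$ boxes of diameter $2^{-k}D$. Let $\pi_k(x)$ be the center of the box of $\Q_k$ that contains $x$. Both $|x-\pi_k(x)|$ and $|\pi_k(x)-\pi_{k-1}(x)|$ are at most $2^{-k-1}D$. For $\|g\|_\lip\le1$ and an integer $K\ge0$, write
\[
g=g\circ\pi_0+\sum_{k=1}^K(g\circ\pi_k-g\circ\pi_{k-1})+(g-g\circ\pi_K).
\]
The first term is constant, and the $k$th summand is constant on each box of $\Q_k$. Integrating against $\hat\nu-\nu$ and taking the supremum over $g$ gives
\[
\W_1(\hat\nu,\nu)\le2^{-K}D+\sum_{k=1}^K2^{-k-1}D\sum_{Q\in\Q_k}|\hat\nu(Q)-\nu(Q)|.
\]
By the binomial variance and the Cauchy-Schwarz inequality, the inner sum has expectation at most $\sum_{Q\in\Q_k}\sqrt{\nu(Q)/N}\le2^{km/2}N^{-1/2}$. Choosing $K$ with $2^K\le N^{1/m}<2^{K+1}$, we obtain
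\[
\frac{e_N(\nu)}{D}\le2N^{-1/m}+\frac1{2\sqrt N}\sum_{k=1}^K2^{k(m/2-1)}.
\]
If $m=1$, the sum is at most $1/(\sqrt2-1)<4$. If $m\ge3$, it is at most $2^{K(m/2-1)}/(1-2^{-1/2})\le4N^{1/2-1/m}$. In both cases the right side is at most $4\alpha(N)$. If $m=2$, the sum equals $K\le\frac12\log_2N$, and the right side is at most $\frac94N^{-1/2}\log_2(N+1)\le4\alpha(N)$.
\end{proof}

\end{document}
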